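# ON NONDIFFERENTIABLE SECOND ORDER SELF DUALITY FOR NONQUADRATIC CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

The skew symmetric kernels for which Wolfe type second order weak duality holds with every common square root term are characterized. A kernel is called exact if this remains true after any term $c^T(x-y)$ is added. Near a positive point at which its Hessian is positive definite, a $C^5$ objective has an exact kernel if and only if its fourth differential is nonnegative near that point. Exact kernels are constructed for the entropy and for logarithmic barriers of hyperbolic polynomials on their open domains. On the open positive orthant, the objective $\sum\varphi(x_i)$ with $\varphi''(t)=t^{q-2}$ has an exact kernel if and only if $0\le q\le2$ or $q=3$.

**Key Words:** Nonlinear Programming; Self Duality; Second Order Duality; Skew Symmetric Kernel; Hyperbolic Polynomial

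## 1. INTRODUCTION

A program is self dual when a renaming of the variables and a change of sign turn its dual into the program itself. Dorn [5] gave quadratic programs of this kind. Mond and Cottle [14] showed that the symmetric dual pair of Dantzig *et al.* [4] is self dual when its kernel $K(x,y)$ is skew symmetric. At first order, every differentiable convex objective $f$ can be treated in this way, by taking $K(x,y)=f(x)-f(y)$. More generally, Krauss [9] represented maximal monotone operators by skew symmetric saddle functions.

Second order duals are due to Mangasarian [11], and their symmetric form to Mond [13]. Duality theorems for Wolfe type second order symmetric pairs have been proved under bonvexity [3, 13], $\eta$-bonvexity [7] and second order $F$-convexity [12, 15]. Zălinescu [16] gave intrinsic characterizations of such notions, which show how restrictive they are. Ahmad and Husain [1] treated the pair with square root terms $(x^TBx)^{1/2}$ and $(y^TCy)^{1/2}$. Their self duality theorem gives the optimal value zero when $K$ is skew symmetric and $B=C$, but it assumes that the two programs are dual. This assumption already fails for the kernel $\log y-\log x$.

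This paper asks for which skew symmetric kernels weak duality holds for every $B=C$, and which convex programs these kernels describe. Section 3 answers the first question. Section 4 shows that, for a smooth objective with positive definite Hessian, the only local obstruction at a positive point is the sign of the *fourth* differential. Section 5 constructs kernels for the entropy, for $-\log\det$ and for all the hyperbolic barriers studied by Güler [8]. The simplest of these kernels violates the generalized convexity hypotheses mentioned above. Section 6 determines which powers and polynomials on the open positive orthant have a kernel that works for all $B$ and all linear terms. A global criterion in terms of an arbitrary objective is not obtained.

## 2. NOTATIONS AND PREREQUISITES

Let $X\subseteq R^n$ be an open convex set such that $X_+=\{x\in X:x\ge0\}$ is nonempty. Throughout, $B$ is a symmetric positive semidefinite matrix and $|x|_B=(x^TBx)^{1/2}$, so that $x^TBw\le|x|_B|w|_B$. Subscripts on $K$ denote gradients and Hessians, and $H\preceq0$ means that $H$ is negative semidefinite.

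*Definition 1* — A *kernel* on $X$ is a $C^3$ function $K:X\times X\to R$ with $K(x,y)=-K(y,x)$. It is said to be a kernel *for* the map
$$G(x)=K_x(x,x)=-K_y(x,x),$$
and *for* a function $f$ if $G=\nabla f$.

We write
$$Q_{x,y}(\xi)=K(x,y)+(\xi-y)^TK_y(x,y)+\tfrac12(\xi-y)^TK_{yy}(x,y)(\xi-y),$$
$$N(x,y)=Q_{x,y}(x),$$
$$A(x,y)=(x-y)^TG(y)+\tfrac12(x-y)^T\nabla G(y)(x-y).$$

Let $k(t)=K(x,x+td)$. The mixed second derivative of the skew symmetric function $(a,b)\mapsto K(x+ad,x+bd)$ vanishes at the origin. Hence
$$k(0)=0,\qquad k'(0)=-d^TG(x),\qquad k''(0)=-d^T\nabla G(x)d. \tag{1}$$
Also, by the definition of $N$,
$$N(x,x+td)=k(t)-tk'(t)+\tfrac12t^2k''(t). \tag{2}$$

*Lemma 1* — Let $Y\subseteq X$ be convex and let $N\ge0$ on $Y\times Y$. Then
$$-A(y,x)\le K(x,y)\le A(x,y)\qquad(x,y\in Y).$$

PROOF : Take $d=y-x$. By (2),
$$(k(t)/t)''=2N(x,x+td)/t^3\ge0\qquad(0<t\le1).$$
Since $k(t)/t=k'(0)+\frac12k''(0)t+o(t)$, convexity gives $k(1)\ge k'(0)+\frac12k''(0)$. By (1), this is the first inequality. The second follows on interchanging $x$ and $y$. ∎

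A real homogeneous polynomial $h$ of degree $m$ is *hyperbolic* with respect to a vector $e$ if $h(e)>0$ and, for every real vector $b$, all roots of $\lambda\mapsto h(b-\lambda e)$ are real. Its *cone* $\Lambda$ is the set of $b$ for which all these roots are positive. We denote the roots of $\lambda\mapsto h(b-\lambda a)$ by $\lambda_1(a,b),\dots,\lambda_m(a,b)$. For example, the determinant is hyperbolic on the symmetric matrices with respect to the identity, and its cone consists of the positive definite matrices.

Parts (i) and (ii) of the next lemma are due to Gårding [6]. Part (iii) is a case of Theorem 3.9 of Bauschke *et al.* [2].

*Lemma 2* — Let $h$ be hyperbolic with cone $\Lambda$, and let $a,b\in\Lambda$.

(i) The cone $\Lambda$ is open and convex, $h>0$ on $\Lambda$, and all $\lambda_i(a,b)$ are real and positive.

(ii) If all $\lambda_i(a,b)$ equal $1$, then $h$ is invariant under translations parallel to $b-a$.

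(iii) If $\psi$ is concave on $(0,\infty)$, then $\sum_i\psi(\lambda_i(a,\cdot))$ is concave on $\Lambda$.

## 3. WOLFE TYPE SECOND ORDER SELF DUALITY

For a kernel $K$ and $C=B$, the programs of [1] are the following.

**Primal (WP) :**
$$\text{Minimize } F(x,y,p)=K(x,y)+|x|_B-y^TK_y(x,y)-y^TK_{yy}(x,y)p-\tfrac12p^TK_{yy}(x,y)p$$
subject to
$$K_y(x,y)+K_{yy}(x,y)p\le Bw,\qquad w^TBw\le1,\qquad x\in X_+,\ y\in X.$$

**Dual (WD) :**
$$\text{Maximize } K(u,v)-|v|_B-u^TK_x(u,v)-u^TK_{xx}(u,v)r-\tfrac12r^TK_{xx}(u,v)r$$
subject to
$$K_x(u,v)+K_{xx}(u,v)r\ge-Bz,\qquad z^TBz\le1,\qquad u\in X,\ v\in X_+.$$

By skew symmetry, $(u,v,z,r)$ is feasible for (WD) exactly when $(v,u,z,r)$ is feasible for (WP), and its objective value is $-F(v,u,r)$. Thus weak duality, $\inf(\mathrm{WP})\ge\sup(\mathrm{WD})$, is equivalent to $\inf(\mathrm{WP})\ge0$.

*Definition 2* — A kernel $K$ is *exact* if weak duality holds for every $B$ and every kernel
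$$K^c(x,y)=K(x,y)+c^T(x-y),\qquad c\in R^n.$$

**Theorem 1** *(Weak duality) — Let $K$ be a kernel on $X$.*

*(i) Weak duality holds for every $B$ if and only if, for all $x\in X_+$ and $y\in X$,*
$$K_{yy}(x,y)\preceq0\quad\text{and}\quad\max_{0\le\tau\le1}Q_{x,y}(\tau x)\ge0. \tag{3}$$

*(ii) $K$ is exact if and only if, for all $x\in X_+$ and $y\in X$,*
$$K_{yy}(x,y)\preceq0\quad\text{and}\quad N(x,y)\ge0. \tag{4}$$

PROOF : Fix $x\in X_+$ and $y\in X$. Write $Q=Q_{x,y}$, $H=K_{yy}(x,y)$ and
$$s=K_y(x,y)+Hp=\nabla Q(y+p).$$
Then $F=Q(y+p)-s^T(y+p)+|x|_B$. Expanding $Q$ about $y+p$, we get, for every $\xi$,
$$F(x,y,p)=Q(\xi)-\tfrac12(\xi-y-p)^TH(\xi-y-p)+\big(|x|_B-s^T\xi\big). \tag{5}$$

(i) At a feasible point, $\tau s^Tx\le\tau x^TBw\le|x|_B$ for $0\le\tau\le1$. Thus (3) and (5), with $\xi=\tau x$, give $F\ge0$.

Conversely, let weak duality hold for every $B$, and let $p$ be arbitrary. Since $x\ge0$, we can add a nonnegative multiple of $x$ to $s$ to obtain a vector $\beta\ge s$ with $\beta^Tx=\max(s^Tx,0)$. Put $B=\beta\beta^T$ and $w=\beta/(\beta^T\beta)$, with $w=0$ if $\beta=0$. Then $(x,y,w,p)$ is feasible and $|x|_B=\max(s^Tx,0)$. Therefore
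$$F=K(x,y)-y^Ts-\tfrac12p^THp+\max(s^Tx,0)\ge0. \tag{6}$$
This holds for all $p$, and $s$ is affine in $p$. Letting $p$ tend to infinity along rays gives $H\preceq0$.

Now let $\tau$ maximize $Q(\tau x)$ on $[0,1]$, and take $p=\tau x-y$. Then $s^Tx$ is the derivative of $Q(\tau x)$ at the maximizer. If it is positive then $\tau=1$, and if it is negative then $\tau=0$. In every case $\max(s^Tx,0)=\tau s^Tx$. Hence (5) and (6) give $Q(\tau x)=F\ge0$.

(ii) Replacing $K$ by $K^c$ adds $c^T(x-\xi)$ to $Q(\xi)$ and leaves $H$ and $N$ unchanged. So (4) implies (3) for every $K^c$.

Conversely, let $K$ be exact. Then $H\preceq0$, and for $x=0$ the conditions (3) and (4) coincide. For $x\ne0$, take $c=-\theta x$ with $\theta$ large. The concave function $Q(\tau x)+(1-\tau)c^Tx$ then has a positive derivative at $\tau=1$. Its maximum on $[0,1]$ is therefore $N(x,y)$, which is nonnegative by (i). ∎

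*Remark* : For $K=f(x)-f(y)$ we have
$$N(y+td,y)=\tfrac16t^3D^3f(y)[d,d,d]+o(t^3).$$
So this kernel is exact only if $f$ is a polynomial of degree at most two on $X_+$.

The failure can be large. Take $f=-\log x$ on $(0,\infty)$ and $B=1$. The points with $x=w=1$ and $p=y-y^2$ are feasible, and
$$F=\log y+1-y+\tfrac12(1-y)^2\to-\infty\qquad\text{as }y\to0.$$

We next relate the self dual pair to the program

**(CP) :** Minimize $f(x)+c^Tx+|x|_B$ subject to $x\in X_+$.

*Definition 3* — An exact kernel is *faithful* if, for $x\in X_+$ and $y\in X$,
$$N(x,y)=0\quad\text{implies}\quad\nabla Q_{x,y}(x)=-G(x). \tag{7}$$

Condition (7) is automatic when $K(x,\cdot)$ is quadratic, since then $Q_{x,y}=K(x,\cdot)$.

**Theorem 2** *(Strong duality) — Let $K$ be an exact kernel for $f$, and form (WP) and (WD) with $K^c$.*

*(i) If $\bar x$ solves (CP), then there is $\bar w$ such that $(\bar x,\bar x,\bar w,0)$ is optimal for both programs, with value zero.*

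*(ii) If $K$ is faithful and $(x,y,w,p)$ is feasible for (WP) with value zero, then $x$ solves (CP).*

PROOF : By (1) and (4), $f$ is convex on $X_+$.

(i) The optimality conditions for (CP) give $\bar w$ such that
$$\bar w^TB\bar w\le1,\qquad\bar x^TB\bar w=|\bar x|_B,$$
$$\nabla f(\bar x)+c+B\bar w\ge0,\qquad\bar x^T(\nabla f(\bar x)+c+B\bar w)=0.$$
Since $K^c(\bar x,\bar x)=0$ and $K^c_y(\bar x,\bar x)=-\nabla f(\bar x)-c$, the stated point is feasible for both programs and has value zero. It is optimal by weak duality.

(ii) Apply (5) to $K^c$ with $\xi=x$. The three terms on the right are nonnegative, so each vanishes. Thus
$$N(x,y)=0,\qquad H(x-y-p)=0,\qquad s^Tx=|x|_B.$$
The first two relations and (7) give $s=-\nabla f(x)-c$. For $\xi\in X_+$ we have $s^T\xi\le\xi^TBw\le|\xi|_B$. Hence
$$f(\xi)+c^T\xi+|\xi|_B\ge f(x)+c^Tx-s^T(\xi-x)+|\xi|_B\ge f(x)+c^Tx+|x|_B.\qquad∎$$

## 4. A FOURTH ORDER CONDITION

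For a $C^3$ map $G$, consider the condition
$$d^TD^3G(x)[d,d,d]\ge0\qquad\text{for all }d\in R^n. \tag{8}$$
When $G=\nabla f$, it says that the fourth differential of $f$ at $x$ is nonnegative.

**Theorem 3** *(Local criterion) — (i) Let $K$ be a kernel for a $C^3$ map $G$. If weak duality holds for every $B$, then (8) holds at each $x\in X$ with $x>0$ and $x^TG(x)<0$. If $K$ is exact, then (8) holds throughout $X_+$.*

*(ii) Let $G$ be a $C^4$ map satisfying (8) on $X$. Then $G$ has an exact kernel on some open ball about each point of $X_+$ at which $\nabla G+\nabla G^T$ is positive definite.*

*(iii) Let $G$ be a $C^4$ map satisfying (8) on $X$. Let $Y$ be a bounded open convex set which meets $X_+$ and has its closure in $X$. Then $G(x)+\theta x$ has an exact kernel on $Y$ for all large $\theta$.*

PROOF : (i) Let $x_0>0$ and $x_0^TG(x_0)<0$. The derivative of $Q_{x,y}(\tau x)$ at $\tau=1$ equals $-x_0^TG(x_0)$ when $x=y=x_0$. It is therefore positive for $x,y$ in a small ball $Y\subseteq X_+$ about $x_0$. By (3), the function $Q_{x,y}(\tau x)$ is concave in $\tau$, its maximum on $[0,1]$ is attained at $\tau=1$, and $N\ge0$ on $Y\times Y$. If $K$ is exact, (4) gives such a ball about every positive $x_0\in X$.

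Put $g(t)=d^TG(x_0+td)$, $x=x_0-\varepsilon d$ and $y=x_0+\varepsilon d$. Then
$$\begin{aligned}A(x,y)+A(y,x)&=2\varepsilon^2[g'(\varepsilon)+g'(-\varepsilon)]-2\varepsilon[g(\varepsilon)-g(-\varepsilon)]\\&=\tfrac43\varepsilon^4g'''(0)+o(\varepsilon^4).\end{aligned} \tag{9}$$
The left side is nonnegative by Lemma 1, so (8) holds at $x_0$. In the exact case it extends to $X_+$ by continuity.

(ii) Define
$$K(x,y)=\tfrac12[A(x,y)-A(y,x)]. \tag{10}$$
This is a kernel for $G$. The function $A(y,x)$ is quadratic in $y$ and vanishes at $y=x$, so it contributes nothing to $N$.

Put $d=y-x$, $g(t)=d^TG(x+td)$ and $\alpha(t)=A(x,x+td)$. Then
$$\alpha=-tg+\tfrac12t^2g',\qquad\alpha'=-g+\tfrac12t^2g'',\qquad\alpha''=-g'+tg''+\tfrac12t^2g'''. \tag{11}$$
Consequently $\alpha(1)-\alpha'(1)+\frac12\alpha''(1)=\frac14g'''(1)$, and (2) gives
$$N(x,y)=\tfrac18d^TD^3G(y)[d,d,d]\ge0.$$

By (1), $K_{yy}(x_0,x_0)=-\frac12(\nabla G+\nabla G^T)(x_0)$. If this matrix is negative definite, then (4) holds on a ball about $x_0$.

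(iii) Add $\frac\theta2(x^Tx-y^Ty)$ to (10). This gives a kernel for $G(x)+\theta x$, leaves $N$ unchanged and subtracts $\theta I$ from $K_{yy}$. Since $K_{yy}$ is bounded on $Y\times Y$, (4) holds for large $\theta$. ∎

## 5. BARRIERS AND ENTROPIES

The kernel (10) need not be concave in $y$ away from the diagonal. To obtain kernels on a whole domain, we replace the logarithm in $\log(y/x)$ by the lemniscatic integral
$$\kappa(t)=\int_1^t\Big(\frac2{1+\sigma^4}\Big)^{1/2}d\sigma,\qquad t>0.$$
The substitution $\sigma\mapsto1/\sigma$ shows that $\kappa(1/t)=-\kappa(t)$. Also $\kappa'(1)=1$ and
$$\kappa''(t)=-\frac{2\sqrt2\,t^3}{(1+t^4)^{3/2}},\qquad\kappa'''(t)=\frac{6\sqrt2\,t^2(t^4-1)}{(1+t^4)^{5/2}}. \tag{12}$$
Thus $\kappa$ is concave, like the logarithm, but its third derivative has the sign of $t-1$.

We consider functions $\varphi$ on $(0,\infty)$ such that
$$\varphi''(t)=\int_{[0,1]}\frac{d\mu(\varepsilon)}{(1-\varepsilon+\varepsilon t)^2} \tag{13}$$
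for a finite nonnegative measure $\mu$. By Löwner's theorem [10], these are the functions with an operator monotone derivative, but only (13) will be used.

The class contains the functions with $\varphi''=t^{q-2}$ for $0\le q\le2$. For $q=0$ and $q=2$, take the unit mass at $1$ and at $0$ respectively. For $0<q<2$, the function $t^{q-2}$ is a positive multiple of $\int_0^\infty\sigma^{q-1}(t+\sigma)^{-2}d\sigma$, and we put $\varepsilon=1/(1+\sigma)$. In particular, $-\log t$ and $t\log t$ are included.

**Theorem 4** *(Existence of exact kernels) — Let $f$ be a finite sum of functions of the following two kinds:*

*(a) polynomials of degree at most three which are convex on $X_+$;*

*(b) functions $\sum_i\varphi(\lambda_i(e,M(x)))$, where the roots are those of a polynomial $h$ hyperbolic with respect to $e$, the map $M$ is affine and takes $X$ into the cone $\Lambda$ of $h$, and $\varphi$ satisfies (13).*

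*Then $f$ has a real analytic, exact and faithful kernel on $X$. For $f=-\log h(M(x))$, one such kernel is*
$$K(x,y)=\sum_i\kappa\big(\lambda_i(M(x),M(y))\big).$$

PROOF : Conditions (4) and (7) together are preserved under addition, because a sum of nonnegative terms vanishes only when each term does. So it suffices to treat one summand.

(a) Here $\nabla G$ is affine, so $A(x,y)+A(y,x)=0$. Hence the kernel (10) equals $-A(y,x)$. It is quadratic in $y$, with $N=0$ and $K_{yy}=-\nabla^2f(x)\preceq0$ for $x\in X_+$. Thus (4) and (7) hold.

(b) If $L$ is a kernel on $\Lambda$ and $K(x,y)=L(M(x),M(y))$, then $Q_{x,y}$ is the corresponding Taylor polynomial of $L$ composed with $M$. It therefore suffices to construct an analytic kernel for $\sum_i\varphi(\lambda_i(e,\cdot))$ which satisfies (4) and (7) on all of $\Lambda\times\Lambda$.

We first treat $-\log h$. Put
$$L(a,b)=\sum_i\kappa(\lambda_i(a,b)),\qquad a,b\in\Lambda.$$
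The numbers $\lambda_i(b,a)$ are the reciprocals of the numbers $\lambda_i(a,b)$, so $L$ is skew symmetric. The function $\kappa$ is holomorphic near the positive axis. Locally in $(a,b)$ we have
$$L(a,b)=\frac1{2\pi i}\oint\kappa(\zeta)\frac{\partial_\zeta h(b-\zeta a)}{h(b-\zeta a)}\,d\zeta$$
with a fixed contour around the roots, so $L$ is real analytic. By (12) and Lemma 2(iii), it is concave in $b$.

Write $\lambda_i=\lambda_i(a,b)$. The roots for the pair $(a,a+t(b-a))$ are $1+t(\lambda_i-1)$. Thus
$$L(a,a+t(b-a))=\sum_i\kappa(1+t(\lambda_i-1)), \tag{14}$$
$$\log h(a+t(b-a))=\log h(a)+\sum_i\log(1+t(\lambda_i-1)).$$
Comparing derivatives at $t=0$ gives $L_b(a,a)=\nabla\log h(a)$. So $L$ is a kernel for $-\log h$.

By (2) and (14), the function $N$ of this kernel is
$$N(a,b)=\sum_i\nu(\lambda_i),\qquad\nu(\lambda)=\kappa(\lambda)+(1-\lambda)\kappa'(\lambda)+\tfrac12(1-\lambda)^2\kappa''(\lambda).$$
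Now $\nu(1)=0$ and $\nu'(\lambda)=\frac12(1-\lambda)^2\kappa'''(\lambda)$. By (12), $\nu(\lambda)>0$ for $\lambda\ne1$. This proves (4).

If $N(a,b)=0$, then all $\lambda_i$ equal $1$. By Lemma 2(ii), $L(a,\cdot)$ is invariant under translations parallel to $b-a$. Hence $L_b(a,b)=L_b(a,a)$ and $L_{bb}(a,b)(a-b)=0$. This proves (7).

We pass to a general $\varphi$. For $0<\varepsilon\le1$, put
$$a_\varepsilon=e+\varepsilon(a-e),\qquad\ell(a)=(a-e)^T\nabla\log h(e)=\sum_i(\lambda_i(e,a)-1),$$
$$f^\varepsilon(a)=\frac{\varepsilon\ell(a)-\log h(a_\varepsilon)+\log h(e)}{\varepsilon^2},\qquad L^\varepsilon(a,b)=\frac{L(a_\varepsilon,b_\varepsilon)+\varepsilon\ell(a)-\varepsilon\ell(b)}{\varepsilon^2}.$$
By what has been proved, $L^\varepsilon$ is a kernel for $f^\varepsilon$ satisfying (4) and (7).

Both numerators vanish at $\varepsilon=0$ together with their first derivatives in $\varepsilon$. Hence $f^\varepsilon$ and $L^\varepsilon$ extend to functions which are jointly analytic for $\varepsilon\in[0,1]$ and $a,b\in\Lambda$. By continuity, $L^0$ is a kernel for $f^0$ satisfying (4). It is a quadratic polynomial, so it also satisfies (7).

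It follows that $\int L^\varepsilon d\mu(\varepsilon)$ is an analytic kernel for $\int f^\varepsilon d\mu(\varepsilon)$ and satisfies (4). If its function $N$ vanishes at $(a,b)$, then so does that of $L^\varepsilon$ for $\mu$-almost every $\varepsilon$. Thus (7) follows by integration.

Finally, $f^\varepsilon(a)=\sum_i\varphi_\varepsilon(\lambda_i(e,a))$, where
$$\varphi_\varepsilon(t)=\frac{\varepsilon(t-1)-\log(1-\varepsilon+\varepsilon t)}{\varepsilon^2},\qquad\varphi_0(t)=\tfrac12(t-1)^2.$$
Since $\varphi_\varepsilon''(t)=(1-\varepsilon+\varepsilon t)^{-2}$, (13) shows that $\varphi-\int\varphi_\varepsilon\,d\mu$ is affine. As $\sum_i\lambda_i(e,a)$ is linear in $a$, adding a term $c^T(a-b)$ gives the required kernel. ∎

*Remark* : Theorem 4 covers $-\log\det M(x)$ and $\operatorname{tr}(M(x)\log M(x))$ for an affine matrix function $M$ which is positive definite on $X$. It also covers nonnegative combinations of negative logarithms of positive affine functions. For these objectives, whenever (CP) has a solution, Theorem 2 shows that its solutions are precisely the $x$-components of the optimal solutions of (WP).

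*Remark* : Weak duality for these kernels does not follow from Theorem 1 of [1]. Take $X=(0,\infty)$, $K=\kappa(y/x)$ and $B=x=1$. Fix $v>1$, which is a component of a dual feasible point because $K_{xx}>0$. Put
$$w=\kappa'(v),\qquad\psi(y)=\kappa(y)-wy,\qquad p=-\psi'(y)/\psi''(y).$$
Then $(1,y,w,p)$ is feasible and $\psi'+\psi''p=0$. Whatever the function $\eta$ or the sublinear functional may be, $\eta$-boncavity and second order $F$-concavity at this point require
$$\psi(v)\le\psi(y)-\frac{\psi'(y)^2}{2\psi''(y)}.$$
The right side equals $\psi(v)$ at $y=v$. Its derivative $\psi'^2\kappa'''/(2\kappa''^2)$ is positive on $(1,v)$. So the inequality fails for every $y\in(1,v)$.

*Remark* : Nonpolynomial exact kernels also exist on the whole space. Let $G$ be smooth on $R$, with $G(t)=-1/(1+t)$ for $t\ge0$. Put $K=A(x,y)$ for $x\le y$ and $K=-A(y,x)$ for $x\ge y$. By (9), the two expressions agree to third order on the diagonal, so $K$ is a kernel.

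Let $x\ge0$. For $y\le x$, the function $K(x,\cdot)$ is a concave quadratic and $N=0$. For $y>x$, put $\tau=(y-x)/(1+y)\in(0,1)$. Then (11) gives
$$K_{yy}=\frac{(3\tau+1)(\tau-1)}{(1+y)^2}<0,\qquad N=\tfrac32\tau^4>0.$$
Hence $K$ is exact.

## 6. POWERS AND POLYNOMIALS

We now show that Theorem 4 is best possible for powers and for polynomials. In particular, convexity and (8) do not suffice for the global existence of an exact kernel.

**Theorem 5** *(Admissible exponents) — Let $X=\{x\in R^n:x>0\}$.*

*(i) Let $q\in R$ and $\varphi''(t)=t^{q-2}$. Then $\sum_i\varphi(x_i)$ has an exact kernel on $X$ if and only if $0\le q\le2$ or $q=3$.*

*(ii) A polynomial which is convex on $X$ has an exact kernel on $X$ if and only if its degree is at most three.*

PROOF : Sufficiency follows from Theorem 4. For $0\le q\le2$, apply part (b) to each coordinate, with $h(t)=t$ and $e=1$. The other cases come from part (a).

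For necessity, let $K$ be an exact kernel for the function $f$ in question. Let $x(a)=x_0+ad$, $a>0$, be a ray in $X$. Put
$$g(a)=d^T\nabla f(x(a)),\qquad\Gamma(a,b)=K(x(b),x(a)).$$
By (4) and skew symmetry, $\Gamma$ is concave in $a$ and convex in $b$. For $0<a<b$, the tangent inequalities at the diagonal and Lemma 1 give
$$(b-a)g(a)\le\Gamma(a,b)\le(b-a)g(a)+\tfrac12(b-a)^2g'(a), \tag{15}$$
$$(b-a)g(b)-\tfrac12(b-a)^2g'(b)\le\Gamma(a,b)\le(b-a)g(b). \tag{16}$$

(i) Suppose that $q\notin[0,2]\cup\{3\}$, and take $x(a)=(a,1,\dots,1)$. After replacing $K$ by a suitable $K^c$, we may assume that $g(a)=a^{q-1}/(q-1)$.

If $2<q<3$, then $g'''(a)=(q-2)(q-3)a^{q-4}<0$. This contradicts Theorem 3(i).

If $q>3$, then $\Gamma(\cdot,1)$ is concave on $(0,1)$, and it is positive there by (15). Hence $\Gamma(a,1)/a$ is positive and nonincreasing in $a$. But the upper bound in (15) shows that this ratio tends to zero as $a\to0$, a contradiction.

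If $q<0$, then (16) shows that $\Gamma(1,b)$ is negative for $b>1$ and tends to zero as $b\to\infty$. A convex function which is bounded above on $(1,\infty)$ is nonincreasing, so this too is impossible.

(ii) Suppose that the degree is at least four. Take $x_0=0$, and choose $d>0$ at which the leading form of $f$ does not vanish. Then $g$ is a polynomial of degree at least three. Its leading coefficient is positive, since $f$ is convex on the ray.

For $a>2$, (15) and concavity in the first variable give
$$a\,g(a)\le\Gamma(a,2a)\le(a-1)\Gamma(2,2a)-(a-2)\Gamma(1,2a).$$
By (15), both $\Gamma(2,2a)$ and $\Gamma(1,2a)$ are $O(a^2)$ as $a\to\infty$. So $g(a)$ is bounded above by a multiple of $a^2$ for large $a$, a contradiction. ∎
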